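# Solving quasi-variational inequalities beyond the contraction threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study quasi-variational inequalities in a Hilbert space. The operator is strongly monotone and Lipschitz continuous, with condition number $\gamma$, and the projection onto the feasible set is $\alpha$-Lipschitz in the parameter. Nesterov and Scrimali solved this problem for $\alpha<1/\gamma$. We show that for $1/\gamma\le\alpha<1$ the infimum of the relative residuals that can be guaranteed is exactly
$$\sin\left(\arcsin\alpha-\arcsin\tfrac1\gamma\right).$$
For gradient operators, $1/\gamma$ is replaced by $2\sqrt\gamma/(1+\gamma)$. Every larger level is reached, up to an arbitrary additive tolerance, by a projection method whose cost does not depend on the dimension. For fixed $\alpha$ and a fixed level above $\alpha$, this cost is polynomial in $\gamma$. For a fixed level below $\alpha$, large $\gamma$ and small tolerance, the worst-case cost of any method is exponential in the dimension, even for compact feasible sets.

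**Keywords:** quasi-variational inequality, monotone operators, relative residual, complexity analysis, lower bounds.

## 1 Introduction

### 1.1 Motivation

The contraction theory of quasi-variational inequalities (QVI) compares two numbers: the condition number $\gamma$ of the operator, and the rate $\alpha$ at which the projection onto the feasible set varies. Noor and Oettli [8] proved unique solvability for $\alpha$ below approximately $1/(2\gamma^2)$. Nesterov and Scrimali [7] extended this to $\alpha<1/\gamma$ and gave a fast method. For translates of a fixed set and gradient operators, Wachsmuth [11] obtained the condition $\alpha<2\sqrt\gamma/(1+\gamma)$. He also showed that the last two conditions are sharp for unique solvability. Recent methods, such as [4, 12], need smallness or additional regularity assumptions as well. General QVI are PPAD-complete [5], and in the related problem of performative prediction hardness begins just above the contraction threshold [1].

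Thus, for $\alpha=10^{-2}$ and $\gamma=10^6$ this theory says nothing, although the feasible set moves slowly. The classical estimate for approximate fixed points [2] does not help either. The relaxation operator of [7] has Lipschitz constant $\alpha\gamma$, and on a bounded set this gives a displacement bound of $1-1/(\alpha\gamma)$ times the radius.

The goal of this paper is to find how much of the result of [7] survives beyond its threshold. We keep its two Lipschitz conditions and strong monotonicity, and we ask for a feasible point that becomes a solution after a small *relative* change in the value of the operator. We determine the best possible size of this change. In the example above it is less than one percent. To our knowledge, neither this value nor a dimension-free method approaching it was known.

### 1.2 Contents

In Section 2 we define approximate solutions, state the exact accuracy limit (Theorem 1), and give a planar example showing that it cannot be improved. In Section 3 we prove the main tool, an inequality for block averages of an arbitrary sequence of feasible points. In Section 4 we use it to justify a method with power-law memory, which completes the proof of Theorem 1. No compactness is used there. The efficiency estimate has a large exponent, and for $\alpha<1/\gamma$ the method of [7] remains preferable. In Section 5 we prove an exponential lower bound for compact feasible sets, where exact solutions do exist.

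### 1.3 Notation

We denote by $E$ a real Hilbert space, identified with its dual, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. For a nonempty closed convex set $Q$, $\pi_Q$ is the projection onto $Q$, and
$$\mathcal N_Q(x)=\{n:\ \langle n,y-x\rangle\le0\ \ \forall y\in Q\},\qquad x\in Q,$$
is the normal cone. We write $(t)_+=\max\{t,0\}$. The letter $C$ stands for absolute constants, which may change from line to line.

## 2 Approximate solutions of QVI

Let $\mathcal Q:E\to2^E$ have nonempty closed convex values, and let $g:E\to E$. We consider the problem
$$\text{Find } x\in\mathcal Q(x):\quad \langle g(x),y-x\rangle\ge0\quad\forall y\in\mathcal Q(x).\tag{2.1}$$
As in [7, 8], we assume that
$$|\pi_{\mathcal Q(x)}(z)-\pi_{\mathcal Q(y)}(z)|\le\alpha|x-y|\quad\forall x,y,z\in E.\tag{2.2}$$
This holds for *moving sets*, that is, translates of a fixed closed convex set by an $\alpha$-Lipschitz function of $x$ [7, Lemma 2]. It also holds for other families, such as concentric balls with $\alpha$-Lipschitz radius.

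For the operator we assume that, for some $\sigma>0$,
$$2\langle g(x)-g(y),x-y\rangle\ge\sigma\left(|x-y|^2+|g(x)-g(y)|^2\right)\quad\forall x,y\in E.\tag{2.3}$$
After scaling, this covers two standard classes. Let $g$ be $\mu$-strongly monotone and $L$-Lipschitz, and let $\gamma=L/\mu$.

**(a)** The operator $g/L$ satisfies (2.3) with $\sigma=1/\gamma$.

**(b)** If $g$ is the gradient of a convex function, then $g/\sqrt{\mu L}$ satisfies (2.3) with $\sigma=2\sqrt\gamma/(1+\gamma)$. This restates the standard inequality [11, Lemma 3.4]
$$(\mu+L)\langle g(x)-g(y),x-y\rangle\ge\mu L|x-y|^2+|g(x)-g(y)|^2.$$

Conversely, (2.3) implies that $g$ is $\frac\sigma2$-strongly monotone and $\frac2\sigma$-Lipschitz. In particular, $g$ has a unique zero, which we denote by $\bar x$.

We call $x$ an *$(\eta,\epsilon)$-solution* of (2.1) if $x\in\mathcal Q(x)$ and
$$\langle g(x),y-x\rangle\ge-\left(\eta|g(x)|+\epsilon\right)|y-x|\quad\forall y\in\mathcal Q(x).\tag{2.4}$$
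Equivalently, $\operatorname{dist}(-g(x),\mathcal N_{\mathcal Q(x)}(x))\le\eta|g(x)|+\epsilon$. For $\epsilon=0$ we speak of an *$\eta$-solution*. This notion is invariant under scaling of $g$. For $\eta<1$ and $g(x)\neq0$, it says that the angle between $-g(x)$ and the normal cone is at most $\arcsin\eta$. It measures a backward error, and an $\eta$-solution need not be close to an exact one.

For $0<\sigma\le\alpha<1$ denote
$$a=\arcsin\alpha,\qquad b=\arcsin\sigma,\qquad \eta_*=\sin(a-b).$$
Note that $\alpha-\sigma\le\eta_*<\alpha$.

**Theorem 1** *Let $0<\sigma\le\alpha<1$ and $0\le\eta<1$. All problems (2.1) satisfying (2.2) and (2.3) have an $\eta$-solution if and only if $\eta>\eta_*$. The same is true within each of the classes (a) and (b).*

Sufficiency is proved in Section 4. Necessity follows from the next example, which is a variant of the planar examples in [11].

**Lemma 1** *In each of the classes (a) and (b) there is a problem in $\mathbb R^2$, with an affine operator and a moving half-plane, that has no $\eta_*$-solution.*

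**Proof:**
Let $\nu=(\sin a,\cos a)$ and $\mathcal Q(x)=\alpha x_1\nu+\{y:\langle\nu,y\rangle\ge0\}$. Then (2.2) holds, and $x\in\mathcal Q(x)$ if and only if $x_2\ge0$. Let $g(x)=Ax+(0,1)$, where
$$A=\begin{pmatrix}\sin b&-\cos b\\ \cos b&\sin b\end{pmatrix}\quad\text{or}\quad A=\begin{pmatrix}\sin b&\cos b\\ \cos b&\frac2{\sin b}-\sin b\end{pmatrix}.$$
The first matrix has $L=1$ and $\mu=\sigma$. The second is symmetric, with $\mu L=1$ and $\mu+L=2/\sigma$. So they belong to the classes (a) and (b) respectively.

Put $q=(-\cos b,\sin b)$. In both cases $\langle g(x),q\rangle=x_2+\sigma>0$ at every feasible point. On the other hand, the angle between $\nu$ and $q$ is $\frac\pi2+a-b$. Hence $g(x)\ne0$, and its angle with $\nu$ exceeds $a-b$. It remains to note that $-\mathcal N_{\mathcal Q(x)}(x)\subseteq\mathbb R_+\nu$. $\Box$

## 3 An inequality for block averages

From now until the proof of Theorem 1 we assume that (2.2) and (2.3) hold with $0<\sigma<\alpha<1$. Let us first translate (2.2) into a property of the support functions
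$$H(x,v)=\sup_{y\in\mathcal Q(x)}\langle v,y\rangle.$$

**Lemma 2** *All functions $H(x,\cdot)$ are finite on the same convex cone $\mathcal D$. On this cone, $H(x,\cdot)-H(x',\cdot)$ is Lipschitz continuous with constant $\alpha|x-x'|$.*

**Proof:**
The function $\varphi_x(z)=\max_{y\in\mathcal Q(x)}\{\langle z,y\rangle-\frac12|y|^2\}$ has gradient $\pi_{\mathcal Q(x)}(z)$. By (2.2), for every $t>0$ the function
$$v\mapsto t^{-1}\left(\varphi_x(tv)-\varphi_{x'}(tv)\right)$$
is $\alpha|x-x'|$-Lipschitz. As $t\to\infty$, its value at zero vanishes, while $t^{-1}\varphi_x(tv)$ increases to $H(x,v)$. Both statements follow. $\Box$

We call a pair $(x,n)$ *admissible* if $x\in\mathcal Q(x)$ and $n\in\mathcal N_{\mathcal Q(x)}(x)$. For such a pair, $H(x,n)=\langle n,x\rangle$ and $H(x,v)\ge\langle v,x\rangle$ for all $v$. We associate with it the vectors
$$r=g(x)+n,\qquad w=x+\sigma n.\tag{3.1}$$
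When the feasible set is constant, $w\mapsto r$ is a scaled form of Robinson's normal map [9].

Let $N=2^K$ with $K\ge1$. For sequences $u,v\in E^N$ put
$$\langle u,v\rangle=\frac1N\sum_{k=0}^{N-1}\langle u_k,v_k\rangle,\qquad\|v\|^2=\langle v,v\rangle.$$
For $0\le j\le K$, split the indices into consecutive blocks of length $2^j$, and let $P_j$ replace each entry by the average over its block. Put $\Delta_j=P_{j-1}-P_j$. Then $\Delta_1,\dots,\Delta_K,P_K$ are mutually orthogonal projections with sum $I$.

In the rest of this section, $(x_k,n_k)$, $0\le k<N$, are arbitrary admissible pairs, and $x,n,g,r,w$ denote the corresponding sequences.

**Lemma 3** *Let $\kappa_1\ge\dots\ge\kappa_K>0$. Let $\Psi$ be a convex $C^2$ function on $[0,\kappa_1]$ with $\Psi(0)=\Psi'(0)=0$. Then*
$$\sum_{j=1}^K\Psi(\kappa_j)\left[\frac{\|\Delta_jn\|^2}{\kappa_j^2}+\frac{2\langle\Delta_jn,\Delta_jx\rangle}{\kappa_j}+\alpha^2\|\Delta_jx\|^2\right]\ge0.\tag{3.2}$$

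**Proof:**
Consider the convex function $\Phi(v)=\frac1N\sum_kH(x_k,v_k)$ on $\mathcal D^N$. Let $x'=P_jx$ and $v'=P_jv$. By Lemma 2,
$$H(x_k,v_k')-H(x_k,v_k)\le H(x_k',v_k')-H(x_k',v_k)+\alpha|x_k-x_k'|\,|v_k-v_k'|.$$
The sequence $x'$ is constant on each block. So, by Jensen's inequality, the difference of support functions on the right has nonpositive average. Therefore
$$\Phi(P_jv)-\Phi(v)\le\alpha\|x-P_jx\|\,\|v-P_jv\|.\tag{3.3}$$

Now we remove the oscillations of $n$ gradually. Put $\kappa_{K+1}=0$ and
$$v(t)=P_Kn+\sum_{i=1}^K\min\{1,t/\kappa_i\}\,\Delta_in,\qquad0\le t\le\kappa_1.$$
Then $v(\kappa_1)=n$. For $t\in[\kappa_{j+1},\kappa_j]$ we have $v(t)=P_jn+ty_j$, where $y_j=\sum_{i\le j}\kappa_i^{-1}\Delta_in$. Since $P_jy_j=0$,
$$v(t)=\frac t{\kappa_j}v(\kappa_j)+\Big(1-\frac t{\kappa_j}\Big)P_jv(\kappa_j).$$
By induction on $j$, this shows that $v(t)\in\mathcal D^N$. Denote $M_i=\kappa_i^{-2}\|\Delta_in\|^2+\alpha^2\|\Delta_ix\|^2$. Convexity of $\Phi$ and (3.3) give
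$$\Phi(v(t))-\Phi(v(\kappa_j))\le(\kappa_j-t)\,\alpha\|x-P_jx\|\,\|y_j\|\le\tfrac12(\kappa_j-t)\sum_{i\le j}M_i.$$
Adding these bounds over the intervals between $t$ and $\kappa_1$, we get
$$\Phi(v(t))-\Phi(n)\le\tfrac12\sum_i(\kappa_i-t)_+M_i.$$
On the other hand, by admissibility,
$$\Phi(v(t))-\Phi(n)\ge\langle v(t)-n,x\rangle=-\sum_i(\kappa_i-t)_+\,\kappa_i^{-1}\langle\Delta_in,\Delta_ix\rangle.$$
Thus (3.2) holds with $(\kappa_j-t)_+$ in place of $\Psi(\kappa_j)$. It remains to integrate over $[0,\kappa_1]$ with weight $\Psi''(t)\ge0$. $\Box$

Let us combine this with (2.3). Weighted sums of monotonicity inequalities along a trajectory are familiar from the multiplier technique of Zames and Falb [13]. Here the weights are chosen to produce a perfect square.

**Theorem 2** *For any $c_1\ge\dots\ge c_K>0$ we have*
$$\|r\|^2-\eta_*^2\|n\|^2\ \le\ \Big\|P_Kr+\sum_{j=1}^K\Delta_j(r+c_jw)\Big\|^2.\tag{3.4}$$

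**Proof:**
Denote $d_j=\eta_*^2+\sigma c_j$ and
$$\begin{aligned}
A_j&=2\langle\Delta_jg,\Delta_jx\rangle-\sigma\|\Delta_jx\|^2-\sigma\|\Delta_jg\|^2,\\
B_j&=d_j\|\Delta_jn\|^2+2c_j\langle\Delta_jn,\Delta_jx\rangle+\frac{\alpha^2c_j^2}{d_j}\|\Delta_jx\|^2.
\end{aligned}$$

For any sequences $u,v$, the sum $\sum_{i\le j}\langle\Delta_iu,\Delta_iv\rangle=\langle u-P_ju,v\rangle$ is half the average of $\langle u_k-u_l,v_k-v_l\rangle$ over the pairs $k,l$ lying in a common block of length $2^j$. Hence (2.3) gives $\sum_{i\le j}A_i\ge0$ for all $j$. The numbers $c_j/(1+\sigma c_j)$ are positive and nonincreasing, so summation by parts yields
$$\sum_j\frac{c_j}{1+\sigma c_j}A_j\ge0.\tag{3.5}$$

Next, apply Lemma 3 to the nonincreasing numbers $\kappa_j=c_j/d_j<1/\sigma$ and the convex function $\Psi(\kappa)=\eta_*^2\kappa^2/(1-\sigma\kappa)$. Since $\Psi(\kappa_j)=c_j^2/d_j$, we obtain
$$\sum_jB_j\ge0.\tag{3.6}$$

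Finally, $r+c_jw=g+(1+\sigma c_j)n+c_jx$. Expanding the squares, we get the identity
$$\|\Delta_jr\|^2-\eta_*^2\|\Delta_jn\|^2+\frac{c_j}{1+\sigma c_j}A_j+B_j=\frac{\|\Delta_j(r+c_jw)\|^2}{1+\sigma c_j}-\frac{c_j\,S(c_j)}{(1+\sigma c_j)d_j}\|\Delta_jx\|^2,$$
where
$$\begin{aligned}S(c)&=(c+\sigma)(\eta_*^2+\sigma c)-\alpha^2c(1+\sigma c)\\&=\sigma(1-\alpha^2)c^2+(\eta_*^2+\sigma^2-\alpha^2)c+\sigma\eta_*^2.\end{aligned}$$
The numbers $\alpha,\sigma,\eta_*$ are the sides of a triangle with opposite angles $\pi-a$, $b$, $a-b$. By the law of cosines, $\alpha^2=\eta_*^2+\sigma^2+2\eta_*\sigma\cos a$. Therefore
$$S(c)=\sigma\,(c\cos a-\eta_*)^2\ge0.$$
Summing the identities and using (3.5) and (3.6), we conclude that
$$\sum_j\|\Delta_jr\|^2-\eta_*^2\|n\|^2\le\sum_j\|\Delta_j(r+c_jw)\|^2.$$
Adding $\|P_Kr\|^2$ to both sides gives (3.4). $\Box$

## 4 Method with power-law memory

In view of Theorem 2, we want $\Delta_jw$ to be close to a negative multiple of $\Delta_jr$ for all $j$ simultaneously. The difficulty is that block averages depend on future iterates. We overcome it by fractional summation (see [6]), which uses only the past. For $s>0$ define
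$$\beta_0=1,\qquad\beta_i=\frac{i-1+s}{i}\,\beta_{i-1},\qquad(Jv)_k=\sum_{i=0}^k\beta_{k-i}v_i.$$
The $\beta_i$ are the Taylor coefficients of $(1-z)^{-s}$. The next lemma quantifies the classical fact that the Haar basis almost diagonalizes fractional integration of small order.

**Lemma 4** *There is an absolute constant $C_0\ge2$ such that, for $0<s\le\frac18$ and all $v\in E^N$,*
$$\Big\|P_K(I-2^{-Ks}J)v+\sum_{j=1}^K\Delta_j(I-2^{-js}J)v\Big\|\le C_0s\|v\|.\tag{4.1}$$

**Proof:**
Working coordinatewise, we can assume $E=\mathbb R$. The terms in (4.1) are orthogonal, so we estimate their squared norms.

The first term is the constant $\frac1N\sum_i(1-N^{-s}T_{N-i})v_i$, where
$$T_m=\sum_{i<m}\beta_i=\prod_{i=1}^{m-1}\Big(1+\frac si\Big)\in[m^s,(em)^s].$$
Thus $|1-N^{-s}T_m|\le s(2+\ln\frac Nm)$. By the Cauchy–Schwarz inequality, the square of this term is at most $s^2\|v\|^2\int_0^1(2-\ln t)^2dt=10s^2\|v\|^2$.

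For the other terms, extend $v$ by zero to $\mathbb Z$ and put $\widehat v(\omega)=\sum_kv_ke^{\mathrm ik\omega}$. Fix $\ell=2^j$, and denote $\zeta=\ell(1-e^{\mathrm i\omega})$ and $\tau=|\zeta|$. The sequence $u=(I-\ell^{-s}J)v$ is square summable, and $\widehat u=(1-\zeta^{-s})\widehat v$. Since $|\arg\zeta|\le\pi/2$,
$$|\widehat u|\le s\,(2+|\ln\tau|)\max\{1,\tau^{-1/8}\}\,|\widehat v|.\tag{4.2}$$
Let $\psi$ equal $\ell^{-1/2}$ on $[0,\ell/2)$, $-\ell^{-1/2}$ on $[\ell/2,\ell)$, and zero elsewhere. Its translates by multiples of $\ell$ that lie in $[0,N)$ form an orthogonal basis of the range of $\Delta_j$. Moreover,
$$F(\omega)\stackrel{\rm def}=\frac{|\widehat\psi(\omega)|}{\sqrt\ell}=\frac{|1-e^{\mathrm i\ell\omega/2}|^2}{\tau}\le\min\Big\{\frac\tau4,\frac4\tau\Big\}.$$
Since $\tau\ge\frac2\pi\ell\operatorname{dist}(\omega,2\pi\mathbb Z)$, we have $\sum_{q=0}^{\ell-1}F^{3/2}(\omega+2\pi q/\ell)\le C$. Parseval's identity on an interval of length $2\pi/\ell$, followed by the Cauchy–Schwarz inequality, gives
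$$N\|\Delta_ju\|^2\le\frac1{2\pi}\int_0^{2\pi/\ell}\Big(\sum_{q=0}^{\ell-1}(F|\widehat u|)\big(\omega+\tfrac{2\pi q}\ell\big)\Big)^2d\omega\le C\int_0^{2\pi}F^{1/2}|\widehat u|^2\,d\omega.$$
Substitute (4.2) and sum over $j$. For fixed $\omega$, the values of $\tau$ form a geometric progression with ratio two. Along any such progression, the sum of
$$\min\{\tau/4,\,4/\tau\}^{1/2}\,(2+|\ln\tau|)^2\max\{1,\tau^{-1/4}\}$$
is bounded by an absolute constant. Hence these terms contribute at most $Cs^2\|v\|^2$. $\Box$

Let us fix $\eta\in(\eta_*,1)$ and a tolerance $\epsilon\ge0$. Define
$$\theta=\sqrt{1-\frac{\eta_*^2}{\eta^2}},\quad s=\frac\theta{4C_0},\quad h=\frac{\sigma(1-\alpha)}4,\quad\xi=\frac{\theta\epsilon}{40},\quad\Gamma=\frac{200}{\sigma^2(1-\alpha)\eta\theta}.$$
Like the scheme in [7], our method has two levels. At the lower level, for a given $p\in E$, we iterate the map
$$x\mapsto\pi_{\mathcal Q(x)}(p-hg(x)).\tag{4.3}$$
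It is a contraction with factor $\alpha+2h/\sigma=(1+\alpha)/2$. Its fixed point $x$ and the vector $n=(p-hg(x)-x)/(\sigma+h)$ form an admissible pair. The corresponding vectors (3.1) satisfy
$$w+hr=p.\tag{4.4}$$
As functions of $p$, the vectors $x$ and $r$ are Lipschitz continuous with constants $\frac2{1-\alpha}$ and $\frac9{\sigma(1-\alpha)}$. Both constants are at most $\Gamma$.

To *process* $p$ means to run (4.3) until the current point $\tilde x$ is guaranteed to be within $\sigma\xi/4$ of $x$, and then to compute $\tilde n,\tilde r,\tilde w$ from $\tilde x$ by the same formulas. Each of these four vectors is within $\xi$ of its exact value. The case $\epsilon=0$ serves only for the existence proof, and there we take the exact fixed point.

> **Method for QVI beyond the contraction threshold** (4.5)
>
> **Input:** Choose $z\in E$ and process it.
>
> **Stopping test** (after every processing): if $|\tilde r|\le\eta|\tilde n|+\epsilon/4$, return $\tilde x$.
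>
> **Stage:** Let $\hat w,\hat r$ be the last computed $\tilde w,\tilde r$. For $k=0,1,\dots$ process
> $$p_k=\hat w-h\sum_{i=0}^{k-1}\beta_{k-i}\,\tilde r_i,$$
> obtaining $\tilde x_k,\tilde n_k,\tilde r_k,\tilde w_k$. If $|\tilde r_k|\le\frac12|\hat r|$, begin a new stage.

**Theorem 3** *Every stage of method (4.5) has at most $2\Gamma^{1/s}$ steps. If the method stops, its output is within distance $\epsilon$ of an $(\eta,\epsilon)$-solution.*

**Proof:**
Suppose the test is passed. Then the exact pair satisfies $|g(x)+n|\le\eta|n|+\epsilon/2$. So there is $g'$ with $|g'-g(x)|\le\epsilon/2$ and $|g'+n|\le\eta|n|$. If $n=0$, then $g'=0$. Otherwise, for $t=|g'|^2/|n|^2$,
$$|g'+tn|=\frac{|g'|}{|n|}\,|g'+n|\le\eta|g'|.$$
In both cases $\operatorname{dist}(-g(x),\mathbb R_+n)\le\eta|g(x)|+\epsilon$. This proves the second statement.

If the test fails, then the exact pair satisfies
$$|r|>\eta|n|+\epsilon/5,\qquad\text{and hence}\qquad\xi\le\theta|r|/8.\tag{4.6}$$
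It follows that $|g(x)|\le2|r|/\eta$. Since $|x-\bar x|\le2|g(x)|/\sigma$, we get
$$|x-\bar x|\le\frac{4|r|}{\sigma\eta},\qquad|w-\bar x|\le\frac{5|r|}{\sigma\eta}.\tag{4.7}$$

Let $N=2^K$ be the smallest power of two with $N^s\ge\Gamma$. Assume that some stage performs the steps $k=0,\dots,N-1$ without stopping or restarting. We apply Theorem 2 to its exact pairs, with $c_j=2^{-js}/h$. By (4.6), $\|r\|>0$ and the left-hand side of (3.4) is at least $\theta^2\|r\|^2$.

Denote $\delta=r-\tilde r$. By (4.4), $w=\hat w-hJ\tilde r-h\delta$. Hence
$$r+c_j(w-\hat w)=(I-2^{-js}J)\tilde r+(1-2^{-js})\delta.$$
Apply $\Delta_j$ to this equality for each $j$, and also $P_K$ for $j=K$. Since $\Delta_j$ annihilates constants, (3.4) and (4.1) give
$$\theta\|r\|\le C_0s\|\tilde r\|+\|\delta\|+\frac{\|P_Kw-\hat w\|}{hN^s}.\tag{4.8}$$
By (4.6), the first two terms are at most $\frac9{32}\theta\|r\|$ and $\frac18\theta\|r\|$.

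For the last term, let $r'$ be the exact vector approximated by $\hat r$. The test failed for that pair too, and there was no restart. So, for every $k<N$,
$$|r'|\le\tfrac87|\hat r|\le\tfrac{16}7|\tilde r_k|\le3|r_k|.$$
Therefore, by (4.7),
$$\|P_Kw-\hat w\|\le\frac{5\|r\|}{\sigma\eta}+\frac{5|r'|}{\sigma\eta}+\xi\le\frac{23\|r\|}{\sigma\eta}.$$
Since $hN^s\ge h\Gamma=50/(\sigma\eta\theta)$, the last term in (4.8) is at most $\frac12\theta\|r\|$. Thus (4.8) implies $1\le\frac9{32}+\frac18+\frac12$, which is false. $\Box$

**Proof of Theorem 1:**
Necessity is Lemma 1. Let $\eta>\eta_*$. Increasing $\alpha$ slightly if necessary, we can assume $\alpha>\sigma$. Run (4.5) with $\epsilon=0$. If it stops, it returns an $\eta$-solution. Otherwise there are infinitely many stages, and $\hat r\to0$. By (4.7), the corresponding feasible points $x$ converge to $\bar x$. By (2.2),
$$\operatorname{dist}(\bar x,\mathcal Q(\bar x))\le(1+\alpha)|x-\bar x|\to0.$$
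So $\bar x$ is feasible, and it is an exact solution because $g(\bar x)=0$. $\Box$

**Corollary 1** *Assume (2.2) and (2.3) with $0<\sigma<\alpha<1$. Let $\eta\in(\eta_*,1)$, $\epsilon>0$, and $R=|g(z)|+\operatorname{dist}(z,\mathcal Q(z))$. Then method (4.5) finds a point within distance $\epsilon$ of an $(\eta,\epsilon)$-solution after at most*
$$\Gamma^{C/\theta}\,\ln^2\Big(3+\frac R\epsilon\Big)\tag{4.9}$$
*projections and evaluations of $g$.*

**Proof:**
Denote $\lambda=\ln(3+R/\epsilon)$. The fixed point of (4.3) for $p=z$ is within $2R/(1-\alpha)$ of $z$. So the first value of $|\hat r|$ is at most $C\Gamma R+\xi$. Each stage halves $|\hat r|$, and $|\hat r|>\epsilon/4$ as long as the method runs. Hence there are at most $C(\ln\Gamma+\lambda)$ stages.

It remains to bound the cost of one processing. Let $\hat p$ be the point that produced $\hat w$ and $\hat r$. Since $h\le1$, $\beta_i\le1$ and $\xi\le|\hat r|/10$,
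$$|p_k-\hat p|\le2|\hat r|+\sum_{i<k}|\tilde r_i|,\qquad|\tilde r_k|\le2|\hat r|+\Gamma|p_k-\hat p|.$$
By induction, $|p_k-\hat p|\le2(2\Gamma)^k|\hat r|$. Start (4.3) from the point $\tilde x$ computed for $\hat p$. Then it needs at most $\frac C{1-\alpha}(\Gamma^{1/s}\ln\Gamma+\lambda)$ iterations, and the same bound covers the initial processing. Multiplying by the number of stages and by their length, we obtain (4.9). $\Box$

If $\alpha<\eta<1$ are fixed, then $\theta\ge\sqrt{1-\alpha^2/\eta^2}$ for all $\sigma<\alpha$. In this case the estimate (4.9) is polynomial in $\gamma$ for both classes (a) and (b).

## 5 Lower complexity bound for compact sets

The example of Lemma 1 has unbounded feasible sets and no solution. Let us show that a similar barrier remains when the sets are compact and a solution exists. We need the hardness of approximate fixed points in the Euclidean norm. The path construction is due to Hirsch, Papadimitriou and Vavasis [3], and its Euclidean form with constant accuracy is due to Rubinstein [10]. For completeness, we prove the version that we use.

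**Lemma 5** *There is an absolute constant $\Lambda$ such that the following holds for all large $m$. For any randomized method making at most $\frac14e^{m/5000}$ evaluations, there is a $\Lambda$-Lipschitz map $f$ from $\mathbb R^m$ to the unit ball on which the method finds a point with $|u-f(u)|<\frac1{25}$ with probability less than $\frac12$.*

**Proof:**
Put $\rho=\frac1{25}$ and $M=\lfloor e^{m/5000}\rfloor$. Let $e_0,\dots,e_M$ be independent uniform unit vectors. We use the standard bound $\Pr\{\langle u,e_i\rangle>t|u|\}\le e^{-mt^2/2}$. It shows that, with probability tending to one,
$$|\langle e_i,e_j\rangle|\le\rho\quad\text{for all }i\ne j.\tag{5.1}$$

*Construction.* Assume (5.1). Let $e(t)$ be the piecewise linear path with $e(i)=e_i$, extended as a constant for $t\le0$ and for $t\ge M$. Let $d(u)$ be the distance from $u$ to this path, and put $\lambda_i(u)=(\langle u,e_i\rangle-\frac14)_+$. If $u$ is within $4\rho$ of the segment $[e_i,e_{i+1}]$, then only $\lambda_i$ and $\lambda_{i+1}$ can be positive. Their sum is at least $\frac{1-\rho}2-4\rho-\frac14=0.07$. Hence
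$$t(u)=\frac{\sum_ii\lambda_i(u)}{\sum_i\lambda_i(u)}$$
is locally Lipschitz on $\{d<4\rho\}$ with an absolute constant. Also, $|i-t(u)|\le1$ there whenever $\lambda_i(u)>0$.

Let $\phi(d)=3$ for $d\le\rho$ and $\phi(d)=-3$ for $d\ge2\rho$. Let $\chi(d)=1$ for $d\le2\rho$ and $\chi(d)=0$ for $d\ge3\rho$. Interpolate both functions linearly, and define
$$f(u)=\chi(d(u))\,e\big(t(u)+\phi(d(u))\big)+\big(1-\chi(d(u))\big)e_0,$$
with $f(u)=e_0$ for $d(u)\ge3\rho$. This map takes values in the unit ball. It is Lipschitz with an absolute constant locally, and therefore globally.

*Approximate fixed points.* Let $|u-f(u)|<\rho$. We claim that $\lambda_M(u)>0$. First, $d(u)<3\rho$, since otherwise $|u-f(u)|=|u-e_0|\ge3\rho$. Choose $i$ with $\lambda_i(u)>0$, and suppose that $i<M$.

- If $f(u)$ lies on the path, then $d(u)<\rho$ and $f(u)=e(t(u)+3)$.
- Otherwise, $2\rho<d(u)<3\rho$ and $t(u)>3$. Then $i>2$, and $f(u)$ lies between $e_0$ and $e(t(u)-3)$.

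In both cases $f(u)$ is a convex combination of vectors $e_j$ with $j\ne i$. So $\langle u-f(u),e_i\rangle>\frac14-\rho>\rho$, a contradiction.

*Information.* Let $f_j$ be the map constructed from $e_0,\dots,e_j$ only, and let it be zero if these vectors violate (5.1). Under (5.1), for $j+3\le M$, we have $f(u)=f_{j+3}(u)$ whenever
$$|u|\ge2\qquad\text{or}\qquad\lambda_i(u)=0\ \text{ for all }i>j.\tag{5.2}$$
Indeed, either $d(u)\geq4\rho$ and both values equal $e_0$, or the nearest segment belongs to the shortened path and $t(u)\le j$.

Run the method, answering its $k$th query by $f_{3k}$, and regard the output as one more query point. The $k$th point is independent of the vectors $e_i$ with $i>3(k-1)$. Hence, with probability at least $1-M^2e^{-m/128}$, for every $k$ the $k$th point satisfies (5.2) with $j=3(k-1)$. On this event and (5.1), the run coincides with the run on $f$. Since there are fewer than $M/3$ evaluations, its output has $|u|\ge2$ or $\lambda_M(u)=0$, and the method fails. Thus the probability of success, conditional on (5.1), tends to zero. $\Box$

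**Theorem 4** *There is an absolute constant $C_1$ with the following property. Let $\sigma>0$, $\alpha<1$, $0\le\eta\le\alpha-C_1\sigma$, and let $m$ be large. Then there is a compact moving set in $\mathbb R^{2m}$, satisfying (2.2) and known to the method, such that:*

1. *for every $g$ satisfying (2.3), problem (2.1) has a solution;*
2. *any randomized method that, for every such $g$ with $|g(0)|\le1$, finds with probability at least $\frac12$ a point within distance $\sigma$ of an $(\eta,\sigma)$-solution, needs more than $\frac14e^{m/5000}$ evaluations of $g$ in the worst case.*

**Proof:**
For $x=(u,y)\in\mathbb R^m\times\mathbb R^m$ define
$$\mathcal Q(x)=\alpha\,(u\sin a,\ u\cos a)+\big\{\cos a\,(u'\cos a,\ -u'\sin a):\ |u'|\le1\big\}.$$
This is a moving set with constant $\alpha$. The continuous map $x\mapsto\pi_{\mathcal Q(x)}(x-g(x))$ sends the ball of radius $1/(1-\alpha)$ into itself. So the first statement follows from Brouwer's theorem.

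The point of $\mathcal Q(x)$ with parameter $u'$ can be written as
$$(u,0)+\cos a\,\big((u'-u)\cos a,\ -(u'-u)\sin a\big).\tag{5.3}$$
Hence $x\in\mathcal Q(x)$ if and only if $y=0$ and $|u|\le1$.

Take $C_1=251(1+\Lambda)$, so that $\tau=4\sigma\le1$. For $f$ as in Lemma 5, the map $v(u)=(u-f(u))/(1+\Lambda)$ is $1$-Lipschitz. Define
$$g(u,y)=\big(\tau u,\ \tau^{-1}y-v(u)\big).$$
Then $|g(0)|\le1$, and one evaluation of $g$ costs one evaluation of $f$. For two points $x,x'$, let $U$ and $Y$ be the norms of the two components of $x-x'$. Then
$$\begin{aligned}2\langle g(x)-g(x'),x-x'\rangle&\ge2\tau U^2+2\tau^{-1}Y^2-2UY\ge\tau\,(U^2+\tau^{-2}Y^2),\\|x-x'|^2+|g(x)-g(x')|^2&\le4\,(U^2+\tau^{-2}Y^2).\end{aligned}$$
Thus (2.3) holds.

Let $x=(u,0)$ be an $(\eta,\sigma)$-solution with $v=v(u)\ne0$. Taking $u'=f(u)$ in (5.3), we see that $(-v\cos a,\ v\sin a)/|v|$ is a feasible unit direction at $x$. So (2.4) gives
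$$\tau-\alpha|v|\ge-\eta(\tau+|v|)-\sigma,\qquad\text{whence}\qquad|v|\le\frac{9\sigma}{\alpha-\eta}\le\frac9{C_1}.$$
The last bound is trivial if $v=0$. Since $\sigma\le1/C_1$, any point $(\tilde u,\tilde y)$ within distance $\sigma$ of $x$ satisfies
$$|\tilde u-f(\tilde u)|\le\frac{10(1+\Lambda)}{C_1}<\frac1{25}.$$
It remains to apply Lemma 5. $\Box$

The operators in Theorem 4 have condition number at most $4/\sigma^2$. So, in terms of $\gamma$, the lower bound applies to $\eta\le\alpha-2C_1/\sqrt\gamma$. Together with Corollary 1, it shows that as $\gamma\to\infty$ the level $\alpha$ separates dimension-free from exponential complexity, even for compact moving sets. For compact sets and a fixed $\gamma$, we have not determined the exact position of this transition.
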